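\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{dyn}{Inverter Dynamics}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\db}{d_\mathrm{b}}
\newcommand{\dt}{d_\mathrm{t}}

\begin{document}

\title{Damping Ratio and Decay Rate under Frequency Shaping Control in Proportional Power Networks: A Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a connected, linearized power network with proportional bus dynamics under frequency shaping control (FS), Jiang \emph{et al.} expressed the minimum damping ratio and decay rate of the inter-area modes through the largest and the smallest nonzero eigenvalues of the scaled Laplacian. Their proof, and a shorter one by Wang \emph{et al.}, draw a root locus, find its breakaway point, and distinguish cases according to the branch on which each eigenvalue falls. We prove the full theorem from one completed square. After a shift and a scaling, every pole has a real square. The positive part of this number fixes the decay rate and its negative part fixes the damping ratio, so both worst modes are identified at once. The proof takes a few lines, needs no lemma or figure, and treats underdamped, critically damped, and overdamped modes together. As a by-product, we bound both metrics from below without proportionality, provided that the FS at each bus is matched to the local turbine.
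\end{abstract}

\begin{IEEEkeywords}
Damping ratio, decay rate, frequency shaping, inter-area oscillations.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{nverters} running frequency shaping control (FS) cancel the lag of the turbines, so that the center of inertia (COI) frequency responds to a power imbalance like a first-order system~\cite{jiangtps,jiangtac}. Across weak tie lines, however, groups of buses can still swing against each other. An operator therefore needs to know how poorly damped and how slow these swings can be.

Jiang \emph{et al.}~\cite[Theorem~2]{source} answered this question in closed form for networks with proportional bus dynamics. They place the poles of all modes on one root locus, construct that locus, and apply the magnitude condition and plane geometry in three configurations. The shortest derivation of both formulas that we know is the later one by Wang \emph{et al.}~\cite[Section~4.1]{wang}. It computes the poles by the quadratic formula, but it still reads the worst modes from the locus and splits each metric into two cases at the breakaway gain.

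The quadratic behind these results is familiar from the swing equation with a uniform damping-to-inertia ratio. Motter \emph{et al.}~\cite{motter} examine its roots over successive ranges of the network eigenvalue and find that the smallest nonzero eigenvalue sets the decay rate. Guo \emph{et al.}~\cite{guo} give the modal transfer functions and discuss overdamped and underdamped modes in turn. For identical machines, Pirani \emph{et al.}~\cite[Theorem~2]{pirani} show that the largest eigenvalue minimizes the damping ratio defined from the coefficients, which agrees with the ratio defined from the pole angle unless the mode is overdamped. Once the turbine has been canceled, the formulas of~\cite{source} can also be assembled from these facts, again by separating real from complex poles.

The aim of this note is a proof that needs neither the locus nor this separation. The theorem belongs to~\cite{source}, the cancellation to~\cite{jiangtps,jiangtac}, and completing a square is of course classical. Our contributions are the following:
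\begin{enumerate}
\item We prove \cite[Theorem~2]{source}, under its original assumptions, by one computation that is valid in every damping regime. In suitable coordinates $x+\mathrm{j}y$, each pole satisfies $xy=0$. This makes its decay rate a function of $x$ alone and its damping ratio a function of $y$ alone.
\item Since the computation concerns one pole at a time, it can be reused when the modes do not decouple. Combined with standard matrix arguments, it gives lower bounds on both metrics for heterogeneous generators with locally matched FS.
\end{enumerate}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:problem} defines the modes and the two metrics. Section~\ref{sec:FS} states and discusses the results, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. The entire proof of the theorem is in Appendix~\ref{app:main}.

\section{Modeling Approach}\label{sec:model}

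We use the linearized model of~\cite{source} for a connected network with buses $i\in\mathcal{N}:=\{1,\dots,n\}$, where $n\geq2$. Its input is the vector $\bs{p}$ of power disturbances and its output is the vector $\bs{\omega}$ of frequency deviations. Hats mark Laplace transforms, and $[a]_+:=\max(a,0)$.

\subsubsection{Bus Dynamics}
Bus $i$ carries a generator
\begin{equation}\label{eq:gi}
\hat g_i(s):=\frac{\tau_is+1}{(m_is+d_i)(\tau_is+1)+d_{\mathrm{t},i}}\,,
\end{equation}
whose inertia $m_i$, damping $d_i$, turbine time constant $\tau_i$, and turbine inverse droop $d_{\mathrm{t},i}$ are positive. An inverter at the same bus injects the power $\hat c_i(s)\hat\omega_i(s)$.

\subsubsection{Network Dynamics}
The lines draw the power $\bs{L}_\mathrm{B}\hat{\bs{\omega}}(s)/s$. The weighted Laplacian $\bs{L}_\mathrm{B}$ is symmetric and positive semidefinite, and its kernel consists of the constant vectors.

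\subsubsection{Closed-Loop Dynamics}
Balancing power at every bus gives
\begin{equation}\label{eq:loop}
\hat{\bs{\omega}}(s)=\left[\operatorname{diag}\!\left(\frac{1}{\hat g_i(s)}-\hat c_i(s)\right)+\frac{\bs{L}_\mathrm{B}}{s}\right]^{-1}\hat{\bs{p}}(s)\,.
\end{equation}

\section{Oscillation Damping Problem Formulation}\label{sec:problem}

This section introduces the scalar systems that the theorem is about and the quantities that it evaluates.

\subsection{Modal Decomposition}

\begin{ass}[Proportionality~\cite{paganini,source}]\label{ass:prop}
There are $r_i>0$ such that $\hat g_i=\hat g_\mathrm{o}/r_i$ and $\hat c_i=r_i\hat c_\mathrm{o}$ for all $i\in\mathcal{N}$, where $\hat c_\mathrm{o}$ is a common control law and
\begin{equation}\label{eq:go}
\hat g_\mathrm{o}(s)=\frac{\tau s+1}{(ms+d)(\tau s+1)+\dt}
\end{equation}
with $m,d,\dt,\tau>0$.
\end{ass}

Let $\bs{R}:=\operatorname{diag}(r_i)$. The scaled Laplacian $\bs{L}:=\bs{R}^{-\frac12}\bs{L}_\mathrm{B}\bs{R}^{-\frac12}$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$ and orthonormal eigenvectors $\bs{v}_1,\dots,\bs{v}_n$. Under Assumption~\ref{ass:prop}, the bracket in \eqref{eq:loop} equals $\bs{R}^{\frac12}[(1/\hat g_\mathrm{o}-\hat c_\mathrm{o})\bs{I}+\bs{L}/s]\bs{R}^{\frac12}$. Inverting it in this eigenbasis gives the decomposition of~\cite{paganini},
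\begin{equation*}
\hat{\bs{\omega}}(s)=\sum_{k=1}^n\hat z_k(s)\bs{R}^{-\frac12}\bs{v}_k\bs{v}_k^T\bs{R}^{-\frac12}\hat{\bs{p}}(s)\,,
\end{equation*}
where
\begin{equation}\label{eq:zk}
\frac{1}{\hat z_k(s)}:=\frac{1}{\hat g_\mathrm{o}(s)}-\hat c_\mathrm{o}(s)+\frac{\lambda_k}{s}\,.
\end{equation}
The term $k=1$ is the COI response, and the terms $k\geq2$ are the inter-area modes.

\subsection{Oscillatory Stability Metrics}

\begin{definition}[Decay rate and damping ratio]
A pole $s\neq0$ has decay rate $\alpha:=-\operatorname{Re}(s)$ and damping ratio $\cos\psi=\alpha/|s|$, where $\psi\in[0,\pi]$ is the angle between $s$ and the negative real axis. We write $\underline{\alpha}$ and $\cos\overline{\psi}$ for the minima of these quantities over all poles of $\hat z_2,\dots,\hat z_n$.
\end{definition}

As in~\cite{source}, a negative real pole thus has damping ratio $1$.

\section{Oscillation Damping under Frequency Shaping Control}\label{sec:FS}

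We first state the theorem and explain why one equation proves it. We then show what the same equation yields without Assumption~\ref{ass:prop}.

\subsection{Damping Ratio and Decay Rate via a Completed Square}

\begin{dyn}[Frequency shaping~\cite{jiangtps,jiangtac}]
For an inverter inverse droop $\db\geq0$, FS is the law
\begin{equation}\label{eq:fs}
\hat c_\mathrm{o}(s)=\frac{\dt}{\tau s+1}-(\db+\dt)\,.
\end{equation}
\end{dyn}

\begin{thm}[Worst damping ratio and decay rate {\cite[Theorem~2]{source}}]\label{thm:main}
Let the system \eqref{eq:loop} satisfy Assumption~\ref{ass:prop} with $\hat c_\mathrm{o}$ given by \eqref{eq:fs}, and set $D:=d+\db+\dt$. Then
\begin{align}
\cos\overline{\psi}&=\min\left(1,\frac{D}{2\sqrt{m\lambda_n}}\right),\label{eq:damp}\\
\underline{\alpha}&=\frac{D-\sqrt{[D^2-4m\lambda_2]_+}}{2m}\,.\label{eq:decay}
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
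\end{proof}

These are exactly the piecewise formulas of~\cite{source}. By \eqref{eq:damp}, $\cos\overline{\psi}$ equals $D/(2\sqrt{m\lambda_n})$ if $\db<2\sqrt{m\lambda_n}-d-\dt$, and equals $1$ otherwise. By \eqref{eq:decay}, $\underline{\alpha}$ equals $D/(2m)$ if $\db\leq2\sqrt{m\lambda_2}-d-\dt$, and otherwise
\begin{equation*}
\underline{\alpha}=\frac{D-\sqrt{D^2-4m\lambda_2}}{2m}<\frac{D}{2m}\,.
\end{equation*}

The idea of the proof is to describe a pole by $x+\mathrm{j}y:=2ms+D$, whose square is the real number $D^2-4m\lambda_k$. Then $x^2$ and $y^2$ are the positive and negative parts of that number, so each is monotone in $\lambda_k$. The decay rate involves only $x$. The angle seems to involve both coordinates, since $\tan\psi=|y|/(D-x)$, but $xy=0$ lets us delete $x$ from the denominator.

In~\cite{source,wang}, the locus serves to identify the worst modes and the breakaway point serves to select the applicable formula. Here the ordering of the eigenvalues does the first job. The second is not needed, because the same expressions hold for every pole.

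\begin{rem}[Relation to the root locus]
The reduction to a root locus in \cite[Theorem~1]{source} is not used in our proof, but it can also be read from \eqref{eq:zk}. For any $\hat c_\mathrm{o}$, we have $1/\hat z_k=1/\hat z_1+\lambda_k/s$, so $\hat z_k$ is $s$ times the feedback loop $(\hat z_1/s)/(1+\lambda_k\hat z_1/s)$. The two have the same poles whenever the loop has none at the origin, which the stability hypothesis of that theorem guarantees.
\end{rem}

\subsection{Bounds without Proportionality}

Both~\cite{source} and~\cite{wang} leave heterogeneous buses for future work. Consider arbitrary generators \eqref{eq:gi}, each with FS matched to its own turbine:
\begin{equation}\label{eq:local}
\hat c_i(s)=\frac{d_{\mathrm{t},i}}{\tau_is+1}-(d_{\mathrm{b},i}+d_{\mathrm{t},i})\,,\qquad d_{\mathrm{b},i}\geq0\,.
\end{equation}
Fix any $m>0$, put $r_i:=m_i/m$, and define $\bs{L}$, $\lambda_k$, and $\bs{v}_k$ as before. Let $D_-$ and $D_+$ be the smallest and the largest of the numbers $D_i:=(d_i+d_{\mathrm{b},i}+d_{\mathrm{t},i})/r_i$.

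The modes no longer decouple in general. Nevertheless, each pole solves a scalar quadratic whose coefficients are Rayleigh quotients, a standard device for quadratic eigenvalue problems~\cite{tisseur}, and we can complete the square there.

\begin{prop}[Bounds under locally matched FS]\label{prop:het}
With the control laws \eqref{eq:local}, every pole of the transfer matrix in \eqref{eq:loop} is nonzero and satisfies
\begin{align*}
\cos\psi&\geq\min\left(1,\frac{D_-}{2\sqrt{m\lambda_n}}\right),\\
\alpha&\geq\frac{1}{2m}\min\left(D_-,\;D_+-\sqrt{[D_+^2-4m\lambda_2]_+}\right).
\end{align*}
\end{prop}
\begin{proof}
See Appendix~\ref{app:het}.
\end{proof}

When $D_-=D_+$, these bounds reduce to the exact values in Theorem~\ref{thm:main}.

\section{Numerical Illustration}\label{sec:example}

Take three identical buses with $r_i=1$, $m=1$, and $D=10$. Join bus $1$ to each of the others by a weak line of weight $3$, and join buses $2$ and $3$ by a line of weight $83$. Then $\lambda_2=9$ and $\lambda_3=169$.

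For $k=2$, we have $(2s+10)^2=64$, so $(x,y)=(\pm8,0)$ and the poles are $-1$ and $-9$. For $k=3$, we have $(2s+10)^2=-576$, so $(x,y)=(0,\pm24)$ and the poles are $-5\pm12\mathrm{j}$. The largest $x$ gives $\underline{\alpha}=1$ and the largest $|y|$ gives $\cos\overline{\psi}=5/13$, as \eqref{eq:decay} and \eqref{eq:damp} predict.

\section{Conclusions and Outlook}\label{sec:conclusion}

In a proportional network under FS, both worst-case formulas follow from the fact that $(2ms+D)^2$ takes a real value at the poles of each mode and that this value decreases with the network eigenvalue. The same identity leads to bounds for heterogeneous generators with locally matched FS. Both arguments rely on exact cancellation of the turbine dynamics. Under virtual inertia control, or with a mismatched turbine model, the characteristic polynomials have higher degree, and we make no claim about those settings.

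\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $k\geq2$. Since $1/\hat g_\mathrm{o}(s)=ms+d+\dt/(\tau s+1)$, substituting \eqref{eq:fs} into \eqref{eq:zk} gives
\begin{equation*}
\hat z_k(s)=\frac{s}{ms^2+Ds+\lambda_k}\,,
\end{equation*}
which is in lowest terms because $\lambda_k>0$. Write $2ms+D=x+\mathrm{j}y$ with $x,y$ real. The poles are then the solutions of
\begin{equation}\label{eq:square}
(x+\mathrm{j}y)^2=D^2-4m\lambda_k=:\Delta_k\,.
\end{equation}
The imaginary part, real part, and modulus of \eqref{eq:square} read $xy=0$, $x^2-y^2=\Delta_k$, and $x^2+y^2=|\Delta_k|$. Hence
\begin{equation*}
x^2=[\Delta_k]_+<D^2\,,\qquad y^2=[-\Delta_k]_+\,,
\end{equation*}
and, using $xy=0$ in the last equality,
\begin{equation*}
\alpha=\frac{D-x}{2m}>0\,,\qquad\tan\psi=\frac{|y|}{D-x}=\frac{|y|}{D}\,.
\end{equation*}
The solutions of \eqref{eq:square} are symmetric about $0$, and $\Delta_2\geq\dots\geq\Delta_n$. Over all poles, the largest $x$ is therefore $\sqrt{[\Delta_2]_+}$, which gives \eqref{eq:decay}. The largest $y^2$ is $[-\Delta_n]_+$, which gives
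\begin{equation*}
\cos\overline{\psi}=\frac{D}{\sqrt{D^2+[-\Delta_n]_+}}=\frac{D}{\max(D,2\sqrt{m\lambda_n})}\,,
\end{equation*}
that is, \eqref{eq:damp}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:het}}\label{app:het}

Let $\bs{D}:=\operatorname{diag}(D_i)$ and $\bs{Q}(s):=ms^2\bs{I}+s\bs{D}+\bs{L}$. Since $1/\hat g_i-\hat c_i=r_i(ms+D_i)$, the transfer matrix in \eqref{eq:loop} is $s\bs{R}^{-\frac12}\bs{Q}(s)^{-1}\bs{R}^{-\frac12}$. The derivative of $\det\bs{Q}$ at $0$ is
\begin{equation*}
\operatorname{tr}(\operatorname{adj}(\bs{L})\bs{D})=\lambda_2\cdots\lambda_n\,\bs{v}_1^T\bs{D}\bs{v}_1>0\,.
\end{equation*}
Thus the zero of $\det\bs{Q}$ at the origin is simple and is canceled by the factor $s$. Every pole $s$ is therefore nonzero, and $\bs{Q}(s)\bs{u}=\bs{0}$ for some unit vector $\bs{u}\in\mathbb{C}^n$. Multiplying by $\bs{u}^*$ gives
\begin{equation}\label{eq:rayleigh}
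ms^2+D_{\bs{u}}s+\lambda_{\bs{u}}=0\,,
\end{equation}
where $D_{\bs{u}}:=\bs{u}^*\bs{D}\bs{u}\geq D_-$ and $\lambda_{\bs{u}}:=\bs{u}^*\bs{L}\bs{u}\in[0,\lambda_n]$.

If $s$ is not real, complete the square in \eqref{eq:rayleigh} with $2ms+D_{\bs{u}}=x+\mathrm{j}y$. Since $y\neq0$, we get $x=0$ and $y^2=4m\lambda_{\bs{u}}-D_{\bs{u}}^2$. Hence $\alpha=D_{\bs{u}}/(2m)$ and $\cos\psi=D_{\bs{u}}/(2\sqrt{m\lambda_{\bs{u}}})$, and both bounds follow.

If $s$ is real, \eqref{eq:rayleigh} forces $s=-\alpha<0$, so $\cos\psi=1$. It remains to bound $\alpha$ when $\alpha<D_-/(2m)$. In that case,
\begin{equation*}
\bs{v}_1^T\bs{Q}(-\alpha)\bs{v}_1\leq\alpha(m\alpha-D_-)<0\,.
\end{equation*}
The symmetric matrix $\bs{Q}(-\alpha)$ thus has a negative eigenvalue as well as a zero eigenvalue, so its second smallest eigenvalue is at most $0$. Moreover, $\bs{Q}(-\alpha)\succeq(m\alpha^2-D_+\alpha)\bs{I}+\bs{L}$. By Weyl's monotonicity theorem~\cite[Section~4.3]{horn}, if $\bs{A}\succeq\bs{B}$ are symmetric, then the $k$th smallest eigenvalue of $\bs{A}$ is at least that of $\bs{B}$. Taking $k=2$ yields
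\begin{equation*}
m\alpha^2-D_+\alpha+\lambda_2\leq0\,,
\end{equation*}
that is, $(D_+-2m\alpha)^2\leq D_+^2-4m\lambda_2$. Therefore $2m\alpha\geq D_+-\sqrt{[D_+^2-4m\lambda_2]_+}$.\hfill$\square$

\begin{thebibliography}{10}

\bibitem{jiangtps}
Y.~Jiang, E.~Cohn, P.~Vorobev, and E.~Mallada, ``Storage-based frequency shaping control,'' \emph{IEEE Transactions on Power Systems}, vol.~36, no.~6, pp. 5006--5019, Nov. 2021.

\bibitem{jiangtac}
Y.~Jiang, R.~Pates, and E.~Mallada, ``Dynamic droop control in low-inertia power systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~8, pp. 3518--3533, Aug. 2021.

\bibitem{source}
Y.~Jiang, W.~Chen, Z.~Lyu, X.~Zhang, D.~Wang, and S.~Hara, ``Frequency shaping control for oscillation damping in weakly-connected power network: A root locus method,'' \emph{arXiv:2601.19665}, Jan. 2026.

\bibitem{wang}
D.~Wang, W.~Chen, Y.~Jiang, and S.~Hara, ``Damping ratio and convergence rate analysis for inverter-based power systems via root locus,'' \emph{arXiv:2611.32111}, Nov. 2026.

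\bibitem{motter}
A.~E. Motter, S.~A. Myers, M.~Anghel, and T.~Nishikawa, ``Spontaneous synchrony in power-grid networks,'' \emph{Nature Physics}, vol.~9, pp. 191--197, 2013.

\bibitem{guo}
L.~Guo, C.~Zhao, and S.~H. Low, ``Graph Laplacian spectrum and primary frequency regulation,'' in \emph{Proc. of IEEE Conference on Decision and Control}, Dec. 2018, pp. 158--165.

\bibitem{pirani}
M.~Pirani, J.~W. Simpson-Porco, and B.~Fidan, ``System-theoretic performance metrics for low-inertia stability of power networks,'' in \emph{Proc. of IEEE Conference on Decision and Control}, Dec. 2017, pp. 5106--5111; arXiv:1703.02646.

\bibitem{paganini}
F.~Paganini and E.~Mallada, ``Global analysis of synchronization performance for power systems: Bridging the theory-practice gap,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~7, pp. 3007--3022, July 2020.

\bibitem{tisseur}
F.~Tisseur and K.~Meerbergen, ``The quadratic eigenvalue problem,'' \emph{SIAM Review}, vol.~43, no.~2, pp. 235--286, 2001.

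\bibitem{horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\end{thebibliography}

\end{document}
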